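\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hb}{\overline{\mathcal{H}}}
\newcommand{\Rb}{\overline{\mathcal{R}}}
\newcommand{\Vgo}{V^{\mathrm{go}}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm{proj}}}
\newcommand{\ii}{\mathrm{i}}
\renewenvironment{abstract}
 {\par\noindent\textbf{\abstractname.} \ignorespaces}{\par\medskip}

\title{\textbf{Near-optimal reduced bases for neural matrix operators,\\
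and an exponential lower bound for the goal-oriented basis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural matrix operator (NEMO) solves a family of linear inverse problems, indexed by model parameters $m$, by Tikhonov regularization in one reduced subspace. The goal-oriented basis proposed for it, the leading eigenvectors of the averaged Hessian, is optimal for approximating the forward operator. We determine how far it can be improved for inversion. Errors are mean-square errors over $m$ and over data from the Gaussian model associated with the regularization.
For a periodic advection--diffusion problem with a small random shear wind, $d$ sensors and regularization parameter $\gamma$, we show that the goal-oriented basis needs rank $e^{\Omega(D)}$, $D=\min\{d,\log(1/\gamma)\}$, to capture half of the inverse solution, whatever network is used. Rank $\mathcal{O}(D)$ suffices with another basis.
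For an arbitrary square-integrable family, we give a convex program whose Gaussian rounding, with at most $d+5$ extra vectors, is in expectation as accurate as the best rank-$r$ basis in the posterior-weighted norm. This yields an explicit error bound in terms of the eigenvalues $\lambda_j$ of the averaged resolution operator and the condition number $\kappa$. The bound is attained for every admissible spectrum, up to the same shift in rank. When $\lambda_j\lesssim j^{-1-2a}$ and $r\geq 2d+12$, the worst-case error of the goal-oriented basis is of order $\kappa r^{-2a}$. For the best basis, the factor $\kappa$ becomes $1$, $\log^2\kappa$ or $\kappa^{1-2a}$, according as $a$ is greater than, equal to or less than $1/2$.
\end{abstract}

\section{Introduction}

We seek the smallest reduced basis in which a whole family of linear inverse problems can be solved accurately. The question comes from the neural matrix operator (NEMO) of Pham, O'Leary-Roseberry, Ghattas and Willcox~\cite{nemo}. There, data $\mathbf d\in\mathbb R^d$ depend linearly on a source $q$ through an operator $\cF(m)$, and the model parameters $m$ become known only online. An orthonormal basis $\Phi_r$ is fixed offline, a network predicts the matrix $\cF(m)\Phi_r$, and a regularized least-squares problem is solved in the span of $\Phi_r$. The network has $dr$ outputs and the solve costs $\mathcal O(dr^2+r^3)$, so the rank $r$ governs the cost of the method.

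The theory in \cite{nemo} compares the network-based solution with the exact solution \emph{in the subspace}. For the subspace itself it proposes a goal-oriented basis, made of the leading eigenvectors of the averaged Hessian. By Fan's theorem~\cite{fan}, this basis minimizes the mean-square error in $\cF(m)$. The distance from the subspace solution to the full inverse solution is not analyzed. We show that this distance can be far from optimal, for two reasons. First, the averaged Hessian can rank tiny variations of strongly observed modes above weakly observed modes that the data still determine. Second, the least-squares solve attributes the signal of the discarded directions to the retained ones, and amplifies it. The second effect persists even for the proper orthogonal decomposition (POD) of the exact inverse solutions. Our remedy keeps some directions exactly and represents the others by a few random combinations.

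For a single operator the best subspace is known. Spantini et al.~\cite{spantini} proved that the leading Hessian eigenvectors give the optimal low-rank posterior mean in the posterior-weighted norm, which is also the norm we use. See \cite{carere} for Hilbert spaces and \cite{bousserez} for a formulation through the resolution matrix. Averaged Hessians define the likelihood-informed subspaces of nonlinear Bayesian inversion, whose errors are bounded by eigenvalue tails \cite{cui14,zahm,cuitong}. It is classical that least-squares projection onto an unsuitable subspace can diverge~\cite{seidman}. These works do not identify the best subspace shared by a family of operators, and we know of no earlier sharp bound for it. Our method follows the relax-and-round approach to experimental design \cite{nikolov,dlm}, with subspaces in place of subsets. Its analysis builds on the theory of Gaussian sketching \cite{hmt,dllm,dr}. The threshold at $a=1/2$ resembles the one for random sections of ellipsoids~\cite{hknpu}. The contributions are the following.
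\begin{enumerate}
\item A \textbf{convex characterization of the best basis}, up to $d+5$ additional vectors, for every square-integrable family and in the posterior-weighted norm. The statement is false with $d$ additional vectors.
\item A \textbf{sharp spectral error bound} for families of bounded condition number. It determines for which algebraic decay rates the worst-case error can be made independent of the noise level.
\item An \textbf{exponential lower bound for the goal-oriented basis} on a periodic version of the contaminant problem of \cite{nemo}, with a small random shear wind. It holds for every estimator with values in that basis.
\end{enumerate}
Section~\ref{sec:methods} gives the construction and the general theorems. Section~\ref{sec:results} treats two examples and compares the bases, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Methods}\label{sec:methods}

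Section~\ref{sec:problem} defines the errors, Section~\ref{sec:basis} constructs the basis, and Section~\ref{sec:spectral} bounds its error.

\subsection{Problem Definition}\label{sec:problem}

Let $\cQ$ be a real separable Hilbert space and let $m\sim\mu$. Let $\cF(m)\in\mathcal L(\cQ,\mathbb R^d)$ be measurable in $m$, with $\E\|\cF(m)\|^2<\infty$. Fix a positive definite noise covariance $\Gamma$ and a regularization parameter $\gamma>0$. The \emph{inverse solution} $q^\star$ minimizes
\begin{equation}\label{eq:tikhonov}
\|\cF(m)q-\mathbf d\|_{\Gamma^{-1}}^2+\gamma\|q\|_{\cQ}^2
\end{equation}
over $\cQ$. The \emph{subspace solution} $q_V$ minimizes \eqref{eq:tikhonov} over a subspace $V$ that does not depend on $m$ or $\mathbf d$. We write $P$ for the orthogonal projection onto $V$. If $V$ is the span of $\Phi_r$, then $q_V$ is what NEMO returns when its network is exact. The additional error of an inexact network is bounded in \cite[Theorem~2.1]{nemo} for any orthonormal basis, so the bases below can be used in NEMO without other changes.

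The Hessian, the resolution operator and their averages are
\[
\cH(m)=\cF(m)^*\Gamma^{-1}\cF(m),\qquad \cR(m)=\cH(m)(\cH(m)+\gamma I)^{-1},\qquad \Hb=\E\,\cH(m),\qquad \Rb=\E\,\cR(m).
\]
The goal-oriented subspace $\Vgo_r$ is spanned by $r$ leading eigenvectors of $\Hb$. We denote the eigenvalues of $\Rb$ by $\lambda_1\geq\lambda_2\geq\cdots$, and we set
\[
d_\gamma=\Big\lceil \esssup_m\ \tr\cR(m)\Big\rceil\leq d .
\]

\paragraph{Error measures}
As in the uncertainty quantification of \cite{nemo}, we read the penalty in \eqref{eq:tikhonov} as a Gaussian prior. Accordingly, given $m$, we take $\mathbf d\sim\mathcal N(0,\Gamma+\gamma^{-1}\cF(m)\cF(m)^*)$. Then $\sqrt\gamma\,q^\star$ has covariance $\Rb$. In particular $\gamma\E\|q^\star\|^2_\cQ=\tr\Rb$, and the eigenvectors of $\Rb$ form the POD basis of the exact solutions. The posterior-weighted norm is $\|q\|_m^2=\langle q,(\cH(m)+\gamma I)q\rangle$. We consider three errors:
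\begin{equation}\label{eq:errors}
\underbrace{\gamma\,\E\|q^\star-Pq^\star\|_\cQ^2}_{\Ep(V)}
\ \leq\ \underbrace{\gamma\,\E\|q^\star-q_V\|_\cQ^2}_{\cE_\cQ(V)}
\ \leq\ \underbrace{\E\|q^\star-q_V\|_m^2}_{\cE(V)} .
\end{equation}
The first equals $\tr((I-P)\Rb)$ and is a lower bound for every estimator with values in $V$. Our upper bounds are for the third, and therefore hold for all three. The best possible error at rank $r$ is
\[
\cE_r=\inf_{\dim V\leq r}\cE(V).
\]

\subsection{Finding the Basis: Convex Relaxation and Gaussian Rounding}\label{sec:basis}

Put $G=(\gamma\Gamma)^{-1/2}\cF(m)$ and $y=\Gamma^{-1/2}\mathbf d$. For an operator $0\preceq\Pi\preceq I$ on $\cQ$, define the $d\times d$ matrices
\[
K_\Pi=I+G\Pi G^*,\qquad K=I+GG^*.
\]
Given $m$, we have $y\sim\mathcal N(0,K)$. The minimum of \eqref{eq:tikhonov} over $V$ is $y^TK_P^{-1}y$, and the excess of \eqref{eq:tikhonov} at $q$ over its global minimum is $\|q^\star-q\|_m^2$. Hence $\cE(V)=f(P)$, where
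\begin{equation}\label{eq:f}
f(\Pi)=\E\big[y^T(K_\Pi^{-1}-K^{-1})y\big]=\E\tr\big(K_\Pi^{-1}G(I-\Pi)G^*\big).
\end{equation}
The function $f$ is convex, because $K_\Pi$ is affine in $\Pi$. We relax the search over projections to the convex program
\begin{equation}\label{eq:program}
f_r=\min\{f(\Pi):\ 0\preceq\Pi\preceq I,\ \tr\Pi\leq r\}.
\end{equation}
The minimum is attained. Indeed, the feasible set is compact and metrizable in the weak operator topology, and $f$ is continuous on it by dominated convergence.

\paragraph{Rounding}
Let $\Pi$ be feasible and let $V_0=\ker(I-\Pi)$. On $V_0^\perp$ define the trace-class operator $\Sigma=\Pi(I-\Pi)^{-1}$, and set
\begin{equation}\label{eq:round}
V=V_0+\operatorname{span}\{g_1,\dots,g_n\},\qquad g_k\sim\mathcal N(0,\Sigma)\text{ independent},\qquad n=r+d_\gamma+5-\dim V_0 .
\end{equation}
The vectors $g_k$ are drawn once, offline.

\begin{theorem}[Near-Optimality of the Rounded Basis]\label{thm:round}
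Let $r\geq1$ be an integer and let $\Pi$ be feasible for \eqref{eq:program}. For almost every $m$ and every $\mathbf d$, the random subspace \eqref{eq:round} satisfies
\begin{equation}\label{eq:pointwise}
\E_V\|q^\star-q_V\|_m^2\leq y^T(K_\Pi^{-1}-K^{-1})y .
\end{equation}
Consequently $\E_V\,\cE(V)\leq f(\Pi)$, and
\begin{equation}\label{eq:sandwich}
\cE_{r+d_\gamma+5}\ \leq\ f_r\ \leq\ \cE_r .
\end{equation}
For every $d\geq1$ and $r\geq1$ there is a family with $d$ observations for which $\cE_{r+d}>f_r$.
\end{theorem}

The proof is in Appendix~\ref{app:round}. The theorem needs no smoothness in $m$, and it loses no factor depending on the noise level or on the dimension of $m$ or $q$. Since \eqref{eq:pointwise} holds for each datum, \eqref{eq:sandwich} remains true for any other data distribution with finite second moment, with $f$ defined by the first expression in \eqref{eq:f}.

\subsection{Subspace Inversion Error}\label{sec:spectral}

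Suppose now that the regularized problems have condition number at most $\kappa>1$, in the sense that
\begin{equation}\label{eq:kappa}
1+\gamma^{-1}\|\cH(m)\|\leq\kappa\quad\text{for almost every }m .
\end{equation}
The number $\kappa-1$ bounds the squared signal-to-noise ratio. Since $K_P\succeq I$ and $G^*G\preceq\kappa\cR(m)$, formula \eqref{eq:f} gives the usual eigenvalue-tail bound for the goal-oriented basis:
\begin{equation}\label{eq:fan}
\cE(\Vgo_r)\leq\gamma^{-1}\sum_{j>r}\lambda_j(\Hb)\leq\kappa\sum_{j>r}\lambda_j .
\end{equation}
The corresponding quantity for the best basis is
\[
W_r(\lambda,\kappa)=\inf\Big\{\sum_j\lambda_j\varphi(p_j):\ 0\leq p_j\leq1,\ \sum_jp_j\leq r\Big\},\qquad \varphi(p)=\frac{\kappa(1-p)}{1+(\kappa-1)p}.
\]
Restricting the $p_j$ to $\{0,1\}$ would give the right side of \eqref{eq:fan}.

\begin{theorem}[Sharp Spectral Bound]\label{thm:spectral}
Let $\kappa>1$ and $\beta=1-1/\kappa$.
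\begin{enumerate}
\item[(a)] Every family satisfying \eqref{eq:kappa} has $\cE_{r+d_\gamma+5}\leq W_r(\lambda,\kappa)$ for all $r\geq1$. In particular,
\begin{equation}\label{eq:sqrt}
\cE_{2r+d_\gamma+5}\leq\frac1r\Big(\sum_{j>r}\sqrt{\lambda_j}\Big)^2 .
\end{equation}
\item[(b)] Let $\beta\geq\lambda_1\geq\lambda_2\geq\dots\geq0$ and $\sum_j\lambda_j\leq\beta d$. There is a family with $d$ observations that satisfies \eqref{eq:kappa}, has these eigenvalues, and has $\cE_r\geq W_r(\lambda,\kappa)$ for all $r\geq1$.
\end{enumerate}
\end{theorem}

The conditions on $\lambda$ in (b) are necessary, because $\cR(m)$ has norm at most $\beta$ and rank at most $d$. Thus $W_r$ is the exact worst-case error for every admissible spectrum, up to a shift of $d+5$ in the rank.

For algebraic decay, define for $a>0$ and $\kappa\geq8$
\[
\omega_a(\kappa)=\Big(\int_1^\kappa t^{-1/2-a}\,dt\Big)^2\asymp
\begin{cases}1,&a>1/2,\\ \log^2\kappa,&a=1/2,\\ \kappa^{1-2a},&a<1/2,\end{cases}
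\]
where the implied constants depend only on $a$.

\begin{corollary}\label{cor:power}
Assume \eqref{eq:kappa} with $\kappa\geq8$, and assume $\lambda_j\leq Aj^{-1-2a}$ for all $j$. Then
\[
\cE_r\leq C_aA\,\omega_a(\kappa)\,r^{-2a}\qquad\text{for all }r\geq2d_\gamma+12 .
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:spectral}. Their bases do not require solving \eqref{eq:program}. For \eqref{eq:sqrt}, one rounds the operator $\Pi$ that is diagonal in the eigenbasis of $\Rb$, with entries $1$ for $j\leq r$ and entries proportional to $\sqrt{\lambda_j}$, capped at $1$, for $j>r$.

\section{Results}\label{sec:results}

We give one example for each of the two effects described in the introduction. In both, the lower bounds hold in the norm of $\cQ$.

\subsection{Contaminant transport with a random shear wind}\label{sec:contaminant}

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^2$ with normalized measure, and let $\cQ=L^2(\Omega)$. The concentration solves
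\[
\partial_tu+m\cdot\nabla u-\Delta u=0\quad\text{in }\Omega\times(0,1),\qquad u(0)=q .
\]
The wind is drawn from a weighted cube, as in the infinite-dimensional setting of \cite{nemo}:
\begin{equation}\label{eq:wind}
m=(0,w(x_1)),\qquad w=\rho\sum_{j\geq1}j^{-s}\xi_j\psi_j,\qquad \psi_j(x_1)=\sqrt2\cos(jx_1).
\end{equation}
Here the $\xi_j$ are independent and uniform on $[-1,1]$, $s>1$, and $\rho>0$ satisfies $\sqrt2\rho\sum_jj^{-s}\leq1/24$. In particular $\|w\|_\infty\leq1/24$.

There are $d=n^2$ sensors on the uniform $n\times n$ grid, with $n\geq4$. Sensor $i$ records the local measurement $(\cF(m)q)_i=\langle u(1),b_i\rangle$, where $b_i$ is $n$ times the bilinear hat function at node $i$. We take $\Gamma=I$. This scaling makes $\|\cF(m)\|=1$, so $1/\gamma$ is the squared signal-to-noise ratio. Let $V_r^{\mathrm F}$ be spanned by the first $r$ real Fourier modes, ordered by their Laplace eigenvalues.

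\begin{theorem}[Exponential Suboptimality of the Goal-Oriented Basis]\label{thm:pde}
There is a constant $C=C(s,\rho)$ such that the following holds for all $n\geq4$ and $0<\gamma\leq1/e$, with $D=\min\{d,\log(1/\gamma)\}$. For every wind \eqref{eq:wind}, $C^{-1}D\leq\tr\cR(m)\leq CD$. Moreover:
\begin{enumerate}
\item[(a)] For every $r\geq1$, the goal-oriented subspace has forward error $\E\|\cF(m)(I-P)\|_{HS}^2\leq C/r$, but
\[
\frac{\Ep(\Vgo_r)}{\tr\Rb}\geq1-C\sqrt{\frac{\log(2r)}{D}} .
\]
\item[(b)] For every $r\geq CD$,
\[
\frac{\cE(V^{\mathrm F}_r)}{\tr\Rb}\leq\frac{CD}{r}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pde}. By (a), any estimator with values in $\Vgo_r$ and relative mean-square error at most $1/2$ has $r\geq\frac12e^{cD}$, where $c=1/(4C^2)$. This includes NEMO with any network, loss and training set. By (b) and Theorem~\ref{thm:round}, the rounded solution of \eqref{eq:program} reaches that accuracy in expectation with $\mathcal O(D)$ vectors. No smaller order is possible, since $\Ep(V)\geq\tr\Rb-\dim V$. When $d\geq\log(1/\gamma)$, the comparison is between a power of $1/\gamma$ and its logarithm.

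The mechanism is as follows. The wind couples the slowly decaying modes $e^{\pm\ii x_2}$ to all frequencies in $x_1$, and this gives $\Hb$ an algebraically decaying sequence of eigenvalues. Modes of frequency $k_2$ in $x_2$ enter $\Hb$ with weight at most $e^{-2k_2^2}$. They are therefore selected only after exponentially many other vectors, even when the data determine them.

\subsection{A single sensor}\label{sec:single}

The next example has one observation and a forward operator that is linear in $m$, so learning the operator presents no difficulty.

\begin{theorem}[Sharpness in the Norm of $\cQ$]\label{thm:single}
Let $a>0$ and $\kappa\geq8$. There is a family with $d=1$, linear in $m$, that satisfies \eqref{eq:kappa} and $\lambda_j\leq j^{-1-2a}$ and has the following properties for every $r\geq1$, with $c_a>0$ depending only on $a$.
\begin{enumerate}
\item[(a)] $\Vgo_r$ is also the POD subspace of the exact inverse solutions, and $\cE_\cQ(\Vgo_r)\geq c_a\,\kappa\,r^{-2a}$.
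\item[(b)] Every subspace $V$ of dimension at most $r$ has $\cE_\cQ(V)\geq c_a\min\{1,\ \omega_a(\kappa)r^{-2a}\}$ and $\cE(V)\geq c_a\,\omega_a(\kappa)r^{-2a}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:single}. The minimum with $1$ in (b) is needed, because $V=\{0\}$ has $\cE_\cQ(V)=\tr\Rb$.

\subsection{Comparison with the existing basis}

Table~\ref{tab:compare} collects the bounds. If $m$ is deterministic, the goal-oriented basis is optimal by \cite{spantini}. The gaps in the table therefore come entirely from sharing one basis among many operators.

\begin{table}[h]
\centering
\caption{\textbf{Goal-oriented basis and best basis.} The first row is the rank needed for relative mean-square error $1/2$ in Section~\ref{sec:contaminant}. The other rows give the order of the worst-case error $\cE$ over families satisfying \eqref{eq:kappa} and $\lambda_j\leq j^{-1-2a}$, for $\kappa\geq8$ and $r\geq2d+12$.}
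\label{tab:compare}
\medskip
\begin{tabular}{lcc}
\toprule
 & Goal-oriented basis & Best basis\\
\midrule
Rank, contaminant problem & $\geq\frac12e^{cD}$ & $\asymp D$\\
Error, $a>1/2$ & $\kappa\,r^{-2a}$ & $r^{-2a}$\\
Error, $a=1/2$ & $\kappa\,r^{-1}$ & $(\log\kappa)^2\,r^{-1}$\\
Error, $a<1/2$ & $\kappa\,r^{-2a}$ & $\kappa^{1-2a}\,r^{-2a}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Discussion}
The lower bounds differ in scope. Theorem~\ref{thm:pde}(a) concerns one basis and all estimators. Theorems~\ref{thm:spectral}(b) and~\ref{thm:single}(b) concern all bases and one estimator, the subspace solution that NEMO is trained to reproduce. The latter bounds can be avoided by changing the estimator. If $\Gamma$ is replaced by $\Gamma+\gamma^{-1}\cF(m)(I-P)\cF(m)^*$, as in the approximation error approach of Kaipio and Somersalo~\cite{ks}, then the subspace solution becomes $Pq^\star$. That correction requires a further $m$-dependent $d\times d$ matrix online. For $a>1/2$, Corollary~\ref{cor:power} obtains the same worst-case order by the choice of basis alone.

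\section{Conclusions}\label{sec:conclusion}

The basis that best approximates a family of forward operators can be exponentially larger than necessary for inverting them. In the posterior-weighted norm, the best basis for inversion is characterized by a convex program up to $d+5$ vectors. Its worst-case error is an explicit function of the spectrum of the averaged resolution operator and of the condition number, up to the same shift in rank.

These results concern the point estimate, and they assume exact expectations over $m$. We have not bounded the number of parameter samples needed to approximate \eqref{eq:program}, or the size of the network in the new basis. Theorem~\ref{thm:pde} uses the shear structure of the wind, and its constants are not optimized. It makes no claim about the computations in \cite{nemo}, whose contaminant example uses a POD basis of sampled initial conditions.

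\appendix

\section{Overview of notation and identities}\label{app:notation}

We write $\preceq$ for the order on self-adjoint operators. The dependence on $m$ is usually suppressed.

\begin{itemize}
\item In the variable $x=\sqrt\gamma\,q$, the functional \eqref{eq:tikhonov} is $\|Gx-y\|^2+\|x\|^2$. Its minimizers over $\cQ$ and over $V$ are
\begin{equation}\label{eq:solutions}
x^\star=G^*K^{-1}y,\qquad x_V=PG^*K_P^{-1}y .
\end{equation}
\item Let $U=G^*K^{-1/2}$ and $\eta=K^{-1/2}y$. Then $x^\star=U\eta$, $\cR=UU^*$ and $(I+G^*G)^{-1}=I-\cR$. Under the data model, $\eta$ is standard normal.
\item For $0\preceq\Pi\preceq I$ let
\[
T=(I-\Pi)^{1/2},\qquad Y=T\cR T=(TU)(TU)^*,\qquad X=(TU)^*(TU)=I-K^{-1/2}K_\Pi K^{-1/2}.
\]
Then $Y\preceq\|\cR\|\,T^2$ and $\|X\|=\|Y\|<1$. Since $(TU)^*(I-Y)^{-1}TU=X(I-X)^{-1}$,
\begin{equation}\label{eq:XY}
y^T(K_\Pi^{-1}-K^{-1})y=\eta^TX(I-X)^{-1}\eta=\langle Tx^\star,(I-Y)^{-1}Tx^\star\rangle .
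\end{equation}
Taking expectations gives
\begin{equation}\label{eq:fXY}
f(\Pi)=\E\tr\big(X(I-X)^{-1}\big)=\E\tr\big(Y(I-Y)^{-1}\big).
\end{equation}
\item We use the mean of the inverse Wishart distribution (see \cite{hmt}). If $Z$ is a $k\times n$ standard Gaussian matrix with $k\geq1$ and $n\geq k+1$, then
\begin{equation}\label{eq:wishart}
\E\tr\big((ZZ^T)^{-1}\big)=\frac{k}{n-k-1},
\end{equation}
which is read as $\infty$ when $n=k+1$.
\end{itemize}

\section{Analysis of the rounded basis}\label{app:round}

We first bound the expected projection onto a Gaussian subspace. We then apply the bound in the inner product of each inverse problem.

\subsection{The expected projection}

For a positive semidefinite trace-class operator $\Sigma$ with eigenvalues $\sigma=(\sigma_j)$, let $\df(\Sigma)=\df(\sigma)=\sum_j\sigma_j/(1+\sigma_j)$. Resolvent approximations of the expected projection were proved in \cite{dllm,dr} under conditions on the stable rank, and \cite{dr} relates the expected projection to the error of the randomized SVD. See \cite{hmt,ew} for bounds on the latter. We need a one-sided bound that holds for every spectrum.

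\begin{proposition}\label{prop:gauss}
Let $P_n$ be the orthogonal projection onto the span of $n$ independent $\mathcal N(0,\Sigma)$ vectors. If $n\geq\df(\Sigma)+5$, then $\E(I-P_n)\preceq(I+\Sigma)^{-1}$.
\end{proposition}

\begin{proof}
Let $(e_j)$ be an orthonormal eigenbasis of $\Sigma$. Write the vectors as $g_k=\sum_j\sqrt{\sigma_j}(z_j)_ke_j$, with independent standard normal $z_j\in\mathbb R^n$. Their law is invariant under each reflection $e_j\mapsto-e_j$, so $\E(I-P_n)$ is diagonal. Call its diagonal entries $\pi_{n,i}$. Let $\epsilon_n(\sigma)$ be the expected squared distance from one more independent vector $g_0$ to the span. Then
\begin{equation}\label{eq:eps}
\epsilon_n(\sigma)=\sum_i\sigma_i\pi_{n,i}=\E\inf_{\alpha\in\mathbb R^{n+1},\ \alpha_0=1}\ \sum_j\sigma_j\langle\alpha,\tilde z_j\rangle^2,
\end{equation}
where the $\tilde z_j\in\mathbb R^{n+1}$ are independent standard normal vectors. In particular, $\epsilon_n$ is homogeneous of degree one. Let $\sigma^{(i)}$ denote $\sigma$ with its $i$th entry set to zero.

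\emph{Step 1. If $n\geq3$, $t>0$ and $\epsilon_{n-1}(\sigma^{(i)})\leq(n-2)t$, then $\pi_{n,i}\leq t/(t+\sigma_i)$.}

We may assume $\sigma_i>0$. Let $\tau=\inf\{\sum_{j\neq i}\sigma_j\langle\alpha,z_j\rangle^2:\alpha\in\mathbb R^n,\ \langle\alpha,z_i\rangle=1\}$. The squared distance from $e_i$ to the span is
\[
\inf_{\alpha}\Big[(1-\sqrt{\sigma_i}\langle\alpha,z_i\rangle)^2+\sum_{j\neq i}\sigma_j\langle\alpha,z_j\rangle^2\Big]
=\min_{b\in\mathbb R}\big[(1-\sqrt{\sigma_i}\,b)^2+b^2\tau\big]=\frac{\tau}{\tau+\sigma_i}.
\]
By rotation invariance and \eqref{eq:eps}, $\E[\tau\mid z_i]=\|z_i\|^{-2}\epsilon_{n-1}(\sigma^{(i)})$. Since $\E\|z_i\|^{-2}=1/(n-2)$, we get $\E\tau\leq t$. Jensen's inequality finishes the step.

\emph{Step 2. If $\df(\sigma)\leq n-4$, then $\epsilon_n(\sigma)\leq n-1$.}

We use induction on $n$. For $n=4$ the sequence is zero. For $n>4$, let $p_j=\sigma_j/(1+\sigma_j)$ and $v=\sum_jp_j(1-p_j)$.

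Suppose first that $v\leq3/2$. Here we use the argument of \cite{hmt}. Let $k=\#\{j:\sigma_j>1\}$ and $\theta=\sum_{\sigma_j\leq1}\sigma_j$. The inequality $\min\{1,\sigma_j\}\leq p_j+2p_j(1-p_j)$ gives
\[
k+\theta\leq\df(\sigma)+3\leq n-1 .
\]
If $\theta=0$, the $n$ vectors almost surely span the range of $\Sigma$, and $\epsilon_n=0$. Otherwise $n\geq k+2$. In \eqref{eq:eps} choose the shortest $\alpha$ with $\alpha_0=1$ that is orthogonal to the $k$ vectors $\tilde z_j$ with $\sigma_j>1$. It is independent of the other $\tilde z_j$, and $\E\|\alpha\|^2=1+k/(n-k-1)$ by \eqref{eq:wishart}. Hence $\epsilon_n\leq\theta(n-1)/(n-k-1)\leq n-1$.

Suppose next that $v>3/2$. Put $\delta_i=(1-p_i)/(v-1)$, so that $\delta_i/(1+\delta_i)=(1-p_i)/(v-p_i)$. Dividing $\sigma_j$ by $1+\delta_i$ lowers $p_j$ by
\[
\frac{\delta_i\,p_j(1-p_j)}{1+\delta_i(1-p_j)}\geq\frac{\delta_i}{1+\delta_i}\,p_j(1-p_j).
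\]
Since $\sum_{j\neq i}p_j(1-p_j)\geq v-p_i$, it follows that
\[
\df\big(\sigma^{(i)}/(1+\delta_i)\big)\leq\df(\sigma)-p_i-(1-p_i)\leq(n-1)-4 .
\]
The induction hypothesis and homogeneity give $\epsilon_{n-1}(\sigma^{(i)})\leq(n-2)(1+\delta_i)$. Apply Step 1 with $t=1+\delta_i$. The concave function $t\mapsto\sigma_it/(t+\sigma_i)$ has value $p_i$ and slope $p_i^2$ at $t=1$, so
\[
\epsilon_n(\sigma)\leq\sum_i(p_i+p_i^2\delta_i)\leq\df(\sigma)+\frac{v}{v-1}\leq\df(\sigma)+3\leq n-1 .
\]

\emph{Step 3.} If $\df(\sigma)\leq n-5$, then Step 2 gives $\epsilon_{n-1}(\sigma^{(i)})\leq n-2$ for every $i$. Step 1 with $t=1$ gives $\pi_{n,i}\leq1/(1+\sigma_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

\paragraph{The rounding bound}
Fix $\mathbf d$, and fix $m$ with $\tr\cR\leq d_\gamma$. Let $M=I+G^*G$. Then
\[
\|q^\star-q_V\|_m^2=\min_{v\in V}\langle x^\star-v,M(x^\star-v)\rangle .
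\]
Let $Q$ be the orthogonal projection onto $V_0^\perp$, and let $S$ be the compression of $M^{-1}=I-\cR$ to $V_0^\perp$. The Schur complement formula gives, for every $x$,
\[
\min_{v\in V_0}\langle x-v,M(x-v)\rangle=\|S^{-1/2}Qx\|^2 .
\]
Hence $\|q^\star-q_V\|_m$ is the distance from $S^{-1/2}Qx^\star$ to the span of the vectors $S^{-1/2}g_k$. These are independent Gaussian vectors with covariance $\widetilde\Sigma=S^{-1/2}\Sigma S^{-1/2}$.

The operator $T$ vanishes on $V_0$. It is boundedly invertible on $V_0^\perp$, because $\Pi$ is compact. On $V_0^\perp$ we have $I+\Sigma=T^{-2}$ and $T\Sigma T=\Pi$, and therefore
\[
(S+\Sigma)^{-1}=T(I-Y)^{-1}T .
\]
Also $Y\preceq T^2$, which says that $\Pi\preceq I-Y$. With all traces taken over $V_0^\perp$,
\begin{align*}
\df(\widetilde\Sigma)=\tr\big(\Sigma(S+\Sigma)^{-1}\big)=\tr\big(\Pi(I-Y)^{-1}\big)
&=\tr\Pi+\tr\big(\Pi\,Y(I-Y)^{-1}\big)\\
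&\leq(r-\dim V_0)+\tr Y\ \leq\ n-5 .
\end{align*}
The last step uses $\tr Y\leq d_\gamma$. Proposition~\ref{prop:gauss} now gives
\[
\E_V\|q^\star-q_V\|_m^2\leq\langle Qx^\star,(S+\Sigma)^{-1}Qx^\star\rangle=\langle Tx^\star,(I-Y)^{-1}Tx^\star\rangle .
\]
By \eqref{eq:XY} this is \eqref{eq:pointwise}. Averaging over $m$ and $\mathbf d$ gives $\E_V\cE(V)\leq f(\Pi)$, and hence the left inequality in \eqref{eq:sandwich}. The right inequality holds because projections of rank at most $r$ are feasible.

\paragraph{Necessity of the additional vectors}
Let $\cQ=\mathbb R^N$ with $N>r+d$, and let $G=\sqrt t\,Z$, where the parameter $m=Z$ is a $d\times N$ standard Gaussian matrix. For $\Pi=(r/N)I$ we have $K_\Pi\succeq(r/N)K$. Therefore $f_r\leq d(N-r)/r$ for every $t>0$.

Now let $\dim V=r+d$. The matrices $ZPZ^T$ and $Z(I-P)Z^T$ are independent, and the second has mean $(N-r-d)I$. By \eqref{eq:f},
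\[
\cE(V)=(N-r-d)\,\E\tr\big((t^{-1}I+ZPZ^T)^{-1}\big).
\]
This does not depend on $V$, and smaller subspaces do no better, so it equals $\cE_{r+d}$. By \eqref{eq:wishart} and monotone convergence, it tends to $d(N-r-d)/(r-1)$ as $t\to\infty$. The limit exceeds $d(N-r)/r$ when $N$ is large. Choosing first $N$ and then $t$ large gives $\cE_{r+d}>f_r$. \qed

\section{Analysis of the spectral bounds}\label{app:spectral}

\subsection{Proof of Theorem~\ref{thm:spectral} and Corollary~\ref{cor:power}}

\paragraph{Upper bound}
By \eqref{eq:kappa}, $\|\cR\|\leq\beta$. Hence $Y\preceq\beta T^2$ and $(I-Y)^{-1}\preceq(I-\beta T^2)^{-1}$. Let $\Pi$ be diagonal in the eigenbasis of $\Rb$, with entries $p_j$. Then \eqref{eq:fXY} gives
\[
f(\Pi)\leq\tr\big(\Rb\,T^2(I-\beta T^2)^{-1}\big)=\sum_j\lambda_j\frac{1-p_j}{1-\beta(1-p_j)}=\sum_j\lambda_j\varphi(p_j).
\]
Thus $f_r\leq W_r(\lambda,\kappa)$, and Theorem~\ref{thm:round} gives the first claim of (a).

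Let $r\leq J\leq\infty$ and $\Lambda=\sum_{r<j\leq J}\sqrt{\lambda_j}$. We claim that
\begin{equation}\label{eq:cut}
W_{2r}(\lambda,\kappa)\leq\frac{\Lambda^2}{r}+\kappa\sum_{j>J}\lambda_j .
\end{equation}
This is immediate if $\Lambda$ is $0$ or $\infty$. Otherwise take $p_j=1$ for $j\leq r$, $p_j=\min\{1,r\sqrt{\lambda_j}/\Lambda\}$ for $r<j\leq J$, and $p_j=0$ for $j>J$. Then use $\varphi(1)=0$, $\varphi(p)\leq1/p$ and $\varphi(0)=\kappa$. The case $J=\infty$ proves \eqref{eq:sqrt}.

For the corollary, let $r'=\lfloor(r-d_\gamma-5)/2\rfloor\geq r/4$. Apply \eqref{eq:cut} with $r'$ in place of $r$ and with $J=\lfloor\kappa r'\rfloor$. Comparing sums with integrals bounds the first term by $A\,\omega_a(\kappa)(r')^{-2a}$ and the second by $C_aA\,\kappa^{1-2a}(r')^{-2a}$. Finally, $\kappa^{1-2a}\leq C_a\omega_a(\kappa)$.

\paragraph{Lower bound}
We use systematic sampling~\cite{madow}. Place disjoint half-open intervals $I_j$ of lengths $\lambda_j/\beta\leq1$ in $[0,d)$. Let $m$ be uniform on $[0,1)$, and let $\mathcal J(m)$ be the set of $j$ for which $I_j$ meets $m+\mathbb Z$. Then $|\mathcal J(m)|\leq d$, and $j\in\mathcal J(m)$ with probability $\lambda_j/\beta$.

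Let $\cQ=\ell^2$. Let $G$ have the rows $\sqrt{\kappa-1}\,e_j^T$ for $j\in\mathcal J(m)$, completed by zero rows. Then \eqref{eq:kappa} holds and $\Rb=\operatorname{diag}(\lambda_j)$. Given $V$ of dimension at most $r$, put $p_j=\langle e_j,Pe_j\rangle$, so that $\sum_jp_j\leq r$. On the block of nonzero rows, $K=\kappa I$ and $K_P$ has diagonal entries $1+(\kappa-1)p_j$. A positive definite matrix satisfies $(K_P^{-1})_{jj}\geq1/(K_P)_{jj}$, so
\[
\tr(K_P^{-1}K)-d\geq\sum_{j\in\mathcal J(m)}\Big(\frac{\kappa}{1+(\kappa-1)p_j}-1\Big)=\beta\sum_{j\in\mathcal J(m)}\varphi(p_j).
\]
Taking expectations gives $\cE(V)\geq\sum_j\lambda_j\varphi(p_j)\geq W_r(\lambda,\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

Let $\cQ=\ell^2$ and $G=\sqrt{\kappa-1}\,\langle m,\cdot\rangle$. Let $(\pi_j)_{j\geq1}$ be the probability vector proportional to $(j^{-1-2a})$. Take $m=e_1$ with probability $\pi_1$. For $j\geq2$, take each of the unit vectors
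\[
m_j^\pm=\sqrt\beta\,e_j\pm\kappa^{-1/2}e_1
\]
with probability $\pi_j/2$. Then \eqref{eq:kappa} holds. The operator $\Rb=\beta\,\E[m\otimes m]$ is diagonal, with strictly decreasing entries $\lambda_1=\beta(\pi_1+(1-\pi_1)/\kappa)$ and $\lambda_j=\beta^2\pi_j$ for $j\geq2$. So $\lambda_j\leq j^{-1-2a}$. Since $\Hb=\gamma\kappa\Rb$, the goal-oriented and POD subspaces both equal $\operatorname{span}\{e_1,\dots,e_r\}$.

Fix $V$ and $m$, and let $t=\|Pm\|^2$. By \eqref{eq:solutions}, the mean of $\|x^\star-x_V\|^2$ over the data is
\[
e(t)=\beta(1-t)+\beta\,t\Big(\frac{(\kappa-1)(1-t)}{1+(\kappa-1)t}\Big)^2 .
\]
If $1/(2\kappa)\leq t\leq1/2$, then $(\kappa-1)t\geq7/16$, and
\begin{equation}\label{eq:alias}
e(t)\geq\frac78\cdot\frac1{4t}\Big(\frac7{23}\Big)^2\geq\frac1{50t}.
\end{equation}

For (a), each $m_j^\pm$ with $j>r$ has $t=1/\kappa$. Hence $\cE_\cQ(\Vgo_r)\geq\frac\kappa{50}\sum_{j>r}\pi_j\geq c_a\kappa r^{-2a}$.

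For (b), let $\dim V\leq r$ and $p_j=\langle e_j,Pe_j\rangle$. Let $\mathcal J=\{2\leq j\leq9\kappa r:\ p_j\leq1/8\}$. Fewer than $8r$ indices have $p_j>1/8$, so $\mathcal J$ omits at most $8r$ of the indices $j\leq9\kappa r$. Also $\sum_{j\in\mathcal J}(p_j+1/\kappa)\leq10r$. By the Cauchy--Schwarz inequality and the monotonicity of $\pi_j$,
\begin{equation}\label{eq:cs}
\sum_{j\in\mathcal J}\frac{\pi_j}{p_j+1/\kappa}\geq\frac1{10r}\Big(\sum_{8r<j\leq9\kappa r}\sqrt{\pi_j}\Big)^2\geq c_a\,\omega_a(\kappa)\,r^{-2a}.
\end{equation}
For $j\in\mathcal J$, both vectors $m_j^\pm$ have $t\leq2(p_j+1/\kappa)\leq1/2$. The mean of $\|q^\star-q_V\|_m^2$ over the data is then
\[
\beta\varphi(t)\geq\frac{\beta(1-t)}{t+1/\kappa}\geq\frac{1}{7(p_j+1/\kappa)} .
\]
Together with \eqref{eq:cs}, this proves the bound on $\cE(V)$.

It remains to bound $\cE_\cQ(V)$. If $p_1\leq1/2$, the event $m=e_1$ alone contributes at least $\beta\pi_1/2$. If $p_1>1/2$, then for each $j\in\mathcal J$ at least one of $m_j^\pm$ has $t\geq\beta p_j+p_1/\kappa\geq1/(2\kappa)$. By \eqref{eq:alias}, $\cE_\cQ(V)$ is then at least $1/200$ times the left side of \eqref{eq:cs}. \qed

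\section{Analysis of the contaminant problem}\label{app:pde}

This appendix proves Theorem~\ref{thm:pde}. We complexify all spaces, which changes no eigenvalue or trace, and we take inner products to be linear in the first argument. The constants $c,C>0$ depend at most on $s$ and $\rho$.

\subsection{Sensors and adjoint solutions}

Let $B^*y=\sum_iy_ib_i$ and $h=2\pi/n$. Consider the piecewise linear interpolants of $e^{\ii kx}$ on the circle, for $-n/2<k\leq n/2$. They are orthogonal in $L^2$ and in $H^1$, because the mass and stiffness matrices are circulant. Their squared $L^2$ norms are $(2+\cos kh)/3$, and their Rayleigh quotients are
\[
\frac{6(1-\cos kh)}{h^2(2+\cos kh)}\leq3k^2 .
\]
Taking tensor products gives
\begin{equation}\label{eq:B}
\tfrac13\|y\|\leq\|B^*y\|\leq\|y\|,\qquad \|\nabla B^*y\|^2\leq\tfrac32d\,\|B^*y\|^2 .
\end{equation}
It also shows that, whenever $2k_0+1\leq n$, there is a space of vectors $y$ of dimension $(2k_0+1)^2$ on which $\|\nabla B^*y\|^2\leq6k_0^2\|B^*y\|^2$.

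The next estimate is the Dirichlet quotient argument from the theory of backward uniqueness~\cite{bt}. Put $L(\tau)=\min\{3d,\log(1/\tau)\}$ for $0<\tau\leq1$.

\begin{proposition}\label{prop:quotient}
For every wind \eqref{eq:wind} and every unit vector $y$, the number $\tau=\|\cF^*y\|^2$ satisfies
\[
\frac19\exp\Big(-4\frac{\|\nabla B^*y\|^2}{\|B^*y\|^2}\Big)\leq\tau\leq1,\qquad \|\nabla\cF^*y\|^2\leq\tau L(\tau).
\]
\end{proposition}

\begin{proof}
We have $\cF^*y=v(1)$, where $\partial_tv=\Delta v+w\,\partial_2v$ and $v(0)=B^*y\in H^1$. The solution lies in $H^1(0,1;L^2)\cap L^2(0,1;H^2)$. While $v\neq0$, put $\Theta=\|\nabla v\|^2/\|v\|^2$ and $g=-\Delta v-\Theta v$, so that $g\perp v$. The operator $w\,\partial_2$ is skew-symmetric. Hence $\frac{d}{dt}\log\|v\|^2=-2\Theta$, and
\[
\tfrac12\Theta'\|v\|^2=\operatorname{Re}\langle\partial_tv,g\rangle=\operatorname{Re}\langle w\,\partial_2v,g\rangle-\|g\|^2\leq\tfrac14\|w\|_\infty^2\Theta\|v\|^2 .
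\]
It follows that $\Theta(t)\leq2\Theta(t')$ for $0\leq t'\leq t\leq1$, and in particular that $v$ never vanishes. Therefore
\[
\Theta(1)\leq2\int_0^1\Theta\,dt=\log\frac{\|B^*y\|^2}{\tau}\leq4\Theta(0),\qquad\Theta(1)\leq2\Theta(0).
\]
The claims now follow from \eqref{eq:B}.
\end{proof}

\subsection{The resolution operator}

Fix a wind, and let $(\tau_i,y_i)$, $i=1,\dots,d$, be orthonormal eigenpairs of $\cF\cF^*$. For $-n/2<\ell\leq n/2$, let $Q_\ell$ project onto the Fourier modes $e^{\ii k\cdot x}$ with $k_2\equiv\ell\pmod n$. Translation by $h$ in $x_2$ commutes with the evolution and permutes the sensors. So each $Q_\ell$ commutes with the evolution, with $\cH$ and with $\cR$.

\begin{proposition}\label{prop:traces}
For every wind \eqref{eq:wind} and every $\ell$,
\[
cD\leq\tr\cR\leq CD,\qquad \tr(Q_\ell\cR)\leq C\sqrt D,\qquad \sum_i\frac{\tau_i}{\tau_i+\gamma}L(\tau_i)\leq CD^2 .
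\]
\end{proposition}

\begin{proof}
Let $0<\tau\leq1$. By Proposition~\ref{prop:quotient}, $\|\nabla v\|^2\leq L(\tau)\|v\|^2$ on the span of the eigenvectors of $\cH$ with eigenvalues at least $\tau$. By the min-max principle, the number of these eigenvalues is at most
\[
\#\{k\in\mathbb Z^2:|k|^2\leq L(\tau)\}\leq C(1+L(\tau)).
\]
In the range of $Q_\ell$, only the $k$ with $k_2\equiv\ell\pmod n$ are counted. Since $L\leq3n^2$, at most four values of $k_2$ occur, and the count is at most $4(1+2\sqrt{L(\tau)})$.

Divide the eigenvalues into the group $\tau_i\geq\gamma$, labelled $j=0$, and the groups $\gamma e^{-j}\leq\tau_i<\gamma e^{1-j}$ for $j\geq1$. In group $j$ we have $\tau_i/(\tau_i+\gamma)\leq e^{1-j}$ and $L(\tau_i)\leq L(\gamma e^{-j})\leq3D(1+j)$. The group has at most $CD(1+j)$ members, of which at most $C\sqrt{D(1+j)}$ belong to the range of $Q_\ell$. Summing over $j$ gives the three upper bounds.

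For the lower bound, let $k_0\geq0$ be the largest integer with $2k_0+1\leq n$ and $24k_0^2\leq\log(1/\gamma)$. Then $(2k_0+1)^2\geq cD$. On the space described after \eqref{eq:B}, Proposition~\ref{prop:quotient} gives $\|\cF^*y\|^2\geq\gamma\|y\|^2/9$. So at least $(2k_0+1)^2$ eigenvalues of $\cR$ are at least $1/10$.
\end{proof}

\subsection{The averaged Hessian}

\begin{proposition}\label{prop:hessian}
For all $r\geq1$ and $n\geq4$, $\lambda_r(\Hb)\geq c\,r^{-2s-4}$.
\end{proposition}

\begin{proof}
Choose the unit vector $y$ for which $B^*y$ is the interpolant of $e^{\ii x_2}$. The Fourier coefficient of $B^*y$ at $k=(0,1)$ is $\alpha=(\sin(\pi/n)/(\pi/n))^2\geq8/\pi^2$. The component of $\cF^*y$ with $k_2=1$ is $\alpha e^{-1}z(1,x_1)e^{\ii x_2}$, where
\[
\partial_tz=\partial_1^2z+\ii wz,\qquad z(0)=1 .
\]
The Feynman--Kac formula gives $|z|\leq1$ and $|z-1|\leq\|w\|_\infty$ for $t\leq1$.

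Let $g=\sum_{r<j\leq2r}g_j\psi_j$ be a unit vector with complex coefficients, and let $\phi=g(x_1)e^{\ii x_2}$. Then
\[
\langle\Hb\phi,\phi\rangle=\E\|\cF\phi\|^2\geq\E|\langle\cF^*y,\phi\rangle|^2=\alpha^2e^{-2}\,\E|\langle z(1),g\rangle|^2 .
\]
These $\phi$ form the unit sphere of an $r$-dimensional space. By the min-max principle, it suffices to show that $\E|\langle z(1),g\rangle|^2\geq cr^{-2s-4}$.

Let $\Xi=\rho^{-1}\sum_{r<j\leq2r}j^sg_j\xi_j$, so that $\E|\Xi|^2\leq\rho^{-2}(2r)^{2s}$. For a smooth function $F$ of $\xi_j$, integration by parts gives $\E[\xi_jF]=\E[\frac12(1-\xi_j^2)\partial_{\xi_j}F]$. Consequently $\E[\Xi\langle z(1),g\rangle]=\E\langle\zeta(1),g\rangle$, where $\zeta$ solves the linearized equation
\[
\partial_t\zeta=\partial_1^2\zeta+\ii w\zeta+\ii\chi z,\qquad\zeta(0)=0,\qquad \chi=\sum_{r<j\leq2r}\tfrac12(1-\xi_j^2)g_j\psi_j .
\]
Here $\|\chi\|\leq1/2$ and $\E\chi=g/3$. The energy estimate gives $\|\zeta(t)\|\leq\|\chi\|$ for $t\leq1$. By Duhamel's formula,
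\[
\langle\zeta(1),g\rangle=\ii\int_0^1\big\langle\chi+\chi(z-1)+w\zeta,\ e^{(1-t)\partial_1^2}g\big\rangle\,dt .
\]
The expectation of the contribution of $\chi$ has modulus
\[
\frac13\sum_{r<j\leq2r}|g_j|^2\frac{1-e^{-j^2}}{j^2}\geq\frac{1-e^{-4}}{12r^2}.
\]
For the other two terms, $\|\chi(z-1)+w\zeta\|\leq\|w\|_\infty\leq1/24$ and $\int_0^1\|e^{(1-t)\partial_1^2}g\|\,dt\leq r^{-2}$. Therefore
\[
|\E[\Xi\langle z(1),g\rangle]|\geq\Big(\frac{1-e^{-4}}{12}-\frac1{24}\Big)r^{-2}\geq\frac{1}{25r^2}.
\]
The Cauchy--Schwarz inequality gives the required bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pde}}

The bounds on $\tr\cR$ are in Proposition~\ref{prop:traces}.

\paragraph{The Fourier basis}
Let $P$ project onto $V_r^{\mathrm F}$. Then $\|(I-P)v\|^2\leq Cr^{-1}\|\nabla v\|^2$. For a unit vector $y$ with $\tau=\|\cF^*y\|^2$, Proposition~\ref{prop:quotient} gives
\begin{equation}\label{eq:fourier}
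\|(I-P)\cF^*y\|^2\leq\frac Cr\,\tau L(\tau)\leq\frac{3CD}{r}(\tau+\gamma).
\end{equation}
For $\tau<\gamma$, the second inequality uses that $\tau\log(1/\tau)$ increases on $(0,1/e]$. The matrix $X$ of Appendix~\ref{app:notation}, with $\Pi=P$, is
\[
X=(\cF\cF^*+\gamma I)^{-1/2}\cF(I-P)\cF^*(\cF\cF^*+\gamma I)^{-1/2}.
\]
By \eqref{eq:fourier}, $\|X\|\leq1/2$ once $r$ exceeds a constant multiple of $D$. In that case Proposition~\ref{prop:traces} gives
\[
\tr\big(X(I-X)^{-1}\big)\leq2\tr X=2\sum_i\frac{\|(I-P)\cF^*y_i\|^2}{\tau_i+\gamma}\leq\frac{CD^2}{r}\leq\frac{C'D}{r}\tr\cR .
\]
Averaging over $m$ and using \eqref{eq:fXY} proves (b).

For every $r\geq1$, \eqref{eq:fourier} also gives $\|\cF(I-P)\|_{HS}^2\leq Cr^{-1}\sum_i\tau_iL(\tau_i)$. The sum is bounded by a constant, by Proposition~\ref{prop:traces} applied with $\gamma=1/e$. The goal-oriented subspace minimizes the expectation of the left side, so the forward bound in (a) follows.

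\paragraph{The goal-oriented basis}
Now let $P$ project onto $\Vgo_r$, so that $P\preceq\Hb/\lambda_r(\Hb)$. Every mode in the range of $Q_\ell$ has $|k_2|\geq|\ell|$, and this range is invariant under the evolution. The energy identity therefore gives $\|\cF(m)Q_\ell\|\leq e^{-\ell^2}$ for every wind. With Proposition~\ref{prop:hessian},
\[
\|Q_\ell PQ_\ell\|\leq\min\big\{1,\ Cr^{2s+4}e^{-2\ell^2}\big\}.
\]
Since $\cR=\sum_\ell Q_\ell\cR Q_\ell$, Proposition~\ref{prop:traces} yields, for every wind,
\[
\tr(P\cR)\leq C\sqrt D\sum_{\ell\in\mathbb Z}\min\big\{1,\ Cr^{2s+4}e^{-2\ell^2}\big\}\leq C'\sqrt{D\log(2r)}\leq C''\sqrt{\frac{\log(2r)}{D}}\ \tr\cR .
\]
Averaging over $m$ and using $\Ep(\Vgo_r)=\tr\Rb-\tr(P\Rb)$ proves (a). \qed

\end{document}
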